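\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\lw}{\underline{w}}
\newcommand{\uw}{\overline{w}}

\begin{document}
\title{Equilibrium Selection for Discrete-time Stochastic SIS Contagion on Highly Connected Undirected Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
The mean-field Susceptible-Infected-Susceptible (SIS) model on a hypergraph can have many stable equilibria. We ask which of them the underlying Markov chain selects. We allow any number of groups and undirected hyperedges of any order, with a sampling step that makes the dynamics monotone. The equilibria are the critical points of an explicit potential, whose global minimizer is unique and nondegenerate for almost all curing rates. For such rates we prove two selection theorems. First, the minimizer is the only equilibrium that withstands a small fraction of arbitrary agents on every undirected contact hypergraph with the given mean-field equations. This holds for a time exponential in $d$, uniformly in the group size $N$, when individual influences are at most $1/d$ and degrees are subexponential in $d$. Second, on lattice hypergraphs of any dimension with smooth, translation-invariant rates of large finite range, multistability disappears. The chain forgets every independent initial condition of positive density in time $O(\log N)$, and its infection probabilities stay near the minimizer for a time exponential in $N$. On these hypergraphs a nonlinear Rayleigh quotient, which equals the usual reproduction number on graphs, separates logarithmic extinction from exponential survival. A planar example shows that directed hyperedges can restore bistability.

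\section{Introduction}

Opinions and behaviors often spread through groups rather than pairs. A standard description is the SIS process on a hypergraph, where a hyperedge can infect an agent once all its other members are infected \cite{iacopini}. This is a Markov chain with exponentially many states, so it is usually studied through its mean-field equations. Those equations can have several locally stable equilibria \cite{cisneros,kiss}. Liang, Cui and Liu \cite{liang} analyzed their discrete-time form. They gave sufficient conditions for bistability and explicit domains of attraction, and they used the spectral radius of the pairwise part as a reproduction number. They also compared the equations with the chain by simulation on $102$ agents.

This leaves a basic question: when several equilibria are stable, which one describes the chain? Spectral conditions guarantee fast extinction on graphs \cite{ganesh} and on hypergraphs \cite{higham}. The mean-field approximation is known to be accurate on bounded time intervals when influences are small \cite{keliger}. Neither type of result determines the long-run behavior in the multistable region, where field-theoretic arguments and simulations indicate that noise and dimension matter \cite{meloni}.

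The closest rigorous work has two strands. For particle systems in which two parents are needed for a birth, Durrett and Neuhauser \cite{dn} obtained an equal-area threshold under fast stirring. Neuhauser \cite{neuhauser} and Bessonov and Durrett \cite{bessonov} related survival at long range to front speeds in one and two dimensions. These models have one type and two stable states. In deterministic settings, optimizers of a potential are known to be contagious and uninvadable in local interaction games \cite{morris,oyama}, and a potential determines the threshold of spatially coupled codes \cite{yedla}. Our use of a potential comes from this second strand.

We establish a selection principle for the stochastic process, with no restriction on the number of groups, the order of the hyperedges or the number of equilibria. We assume a monotone sampling step, and in the first two items generic curing rates.
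\begin{enumerate}
\item[(1)] Exactly one equilibrium, the global minimizer $x^\star$ of a potential, is robust to a small fraction of arbitrary agents on all undirected hypergraphs with small influences and a mild degree bound (Theorem~\ref{th:robust}). No geometry or expansion is assumed, and degrees need not grow with the population.
\item[(2)] On smooth undirected lattice hypergraphs of large finite range, chains started independently at any positive density merge with the fully infected chain in logarithmic time. Their infection probabilities are then close to $x^\star$ (Theorem~\ref{th:select}).
\item[(3)] On these lattice hypergraphs, a variational reproduction number $\mathcal R$ separates logarithmic from exponential extinction times (Theorem~\ref{th:threshold}). It does not depend on the dimension or on the shape of the hyperedges.
\item[(4)] The second statement can fail for directed hyperedges (Theorem~\ref{th:directed}).
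\end{enumerate}
The proofs use Lorentz's rearrangement inequality \cite{lorentz}, a counting argument in the spirit of Moser \cite{moser}, and block and contour arguments from oriented percolation \cite{dn,durrett}.

\textit{Notations:} Vector inequalities are componentwise, $a_+=\max(a,0)$, and $\rho(\cdot)$ is the spectral radius. Lattice distances $|z|$ are in the maximum norm. The positive constants $C,c$ may change between occurrences and never depend on the population size.

\section{Preliminaries and Model Setup}

\subsection{Mean-field model and potential}

Let $\mathcal N=\{1,\dots,n\}$ be a set of groups. For $2\le k\le K$, let $\mathcal F_k=[\beta_{i_1\dots i_k}]$ be nonnegative tensors, not all zero. Put $\mathcal B=\mathcal F_2$, $\mathcal D=\mathsf{diag}(\delta_i)$ and
\[
P_i(x)=\sum_{k=2}^K\ \sum_{i_2,\dots,i_k}\beta_{ii_2\dots i_k}x_{i_2}\cdots x_{i_k}.
\]
The model of \cite{liang} is
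\begin{equation}\label{eq:mf}
x_i(t+1)=f_i\big(x_i(t),P_i(x(t))\big),\qquad f_i(a,p)=(1-h\delta_i)a+h(1-a)p .
\end{equation}
With $g_i(p)=p/(\delta_i+p)$ we have
\begin{equation}\label{eq:relax}
f_i(a,p)-g_i(p)=\big(1-h(\delta_i+p)\big)\big(a-g_i(p)\big).
\end{equation}
The equilibria are therefore the solutions of $x_i=g_i(P_i(x))$, $i\in\mathcal N$.

\begin{assumption}\label{a1}
$h>0$, and for all $i$, $\delta_i>0$ and $h(\delta_i+P_i(\one))<1$.
\end{assumption}

\begin{assumption}\label{a2}
There are $m_i>0$ such that $m_{i_1}\beta_{i_1\dots i_k}$ is invariant under all permutations of the indices.
\end{assumption}

Assumption~\ref{a1} is the step-size condition used for endemic equilibria in \cite{liang}. Assumption~\ref{a2} says that the hyperedges are undirected, up to a susceptibility $1/m_i$ for each group. On $[0,1)^n$ define
\[
\Psi(x)=\sum_i m_i\delta_i\phi(x_i),\quad \phi(a)=-a-\log(1-a),\qquad
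\Phi(x)=\sum_{k=2}^K\frac1k\sum_{i_1,\dots,i_k}m_{i_1}\beta_{i_1\dots i_k}x_{i_1}\cdots x_{i_k}.
\]
The \emph{potential} and the \emph{reproduction number} are
\begin{equation}\label{eq:R}
U=\Psi-\Phi,\qquad \mathcal R=\sup_{x\ne\zero}\frac{\Phi(x)}{\Psi(x)} .
\end{equation}
Since $\partial_iU=m_i\big(\delta_ix_i/(1-x_i)-P_i(x)\big)$, the critical points of $U$ are the equilibria.

\begin{assumption}\label{a3}
$U$ has a unique global minimizer $x^\star$, and $\nabla^2U(x^\star)$ is positive definite.
\end{assumption}

\begin{proposition}\label{prop}
Let all $\delta_i>0$ and let Assumption~\ref{a2} hold.
\begin{itemize}
\item[i)] Global minimizers of $U$ exist and are equilibria.
\item[ii)] $\mathcal R\ge\rho(\mathcal D^{-1}\mathcal B)$, with equality if all interactions are pairwise.
\item[iii)] If $\mathcal R<1$, Assumption~\ref{a3} holds with $x^\star=\zero$. If $\mathcal R>1$, $\zero$ is not a global minimizer.
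\item[iv)] Assumption~\ref{a3} holds for almost every $(\delta_1,\dots,\delta_n)$.
\end{itemize}
\end{proposition}
\noindent{\bf Proof} See Appendix~\ref{app:prop}.

\begin{remark}
The mixed derivatives of $U$ are nonpositive, so $U$ is submodular. Its minimum can thus be approximated by the methods of \cite{bach}, without listing the equilibria.
\end{remark}

\subsection{Network model}

Let each group $i$ be a set $V_i$ of $N$ agents, and let $V=\bigcup_iV_i$. An agent $v\in V_i$ inherits the data of its group: $\delta_v=\delta_i$, $f_v=f_i$, $x^\star_v=x^\star_i$, and so on.

\begin{definition}
A \emph{realization} of \eqref{eq:mf} is a family of rates $b_{v_1\dots v_k}\ge0$, zero unless $v_1,\dots,v_k$ are distinct, such that
\[
\sum_{v_2\in V_{i_2},\dots,v_k\in V_{i_k}}b_{v_1\dots v_k}=\beta_{i_1\dots i_k}\qquad\text{for all }v_1\in V_{i_1}.
\]
It is \emph{undirected} if $m_{v_1}b_{v_1\dots v_k}$ is invariant under all permutations.
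\end{definition}

Put $P_v(u)=\sum_k\sum_{v_2,\dots,v_k}b_{vv_2\dots v_k}u_{v_2}\cdots u_{v_k}$ for $u\in[0,1]^V$. The \emph{influence} of $v'$ on $v$ is $\partial_{v'}P_v(\one)$, and $v'$ is a \emph{neighbor} of $v$ if this is positive. With independent uniform variables $\xi_{v,t}\in(0,1)$, the Markov chain on $\{0,1\}^V$ is
\begin{equation}\label{eq:chain}
X_v(t+1)=1\quad\Longleftrightarrow\quad \xi_{v,t}\le f_v\big(X_v(t),P_v(X(t))\big).
\end{equation}
An infected agent recovers with probability $h\delta_v$, and a susceptible one is infected with probability $hP_v(X)$. This is the synchronous version, with step $h$, of the chain in \cite{liang}. On every realization, its mean-field closure reduces to \eqref{eq:mf} for states that are constant on groups.

We drive all chains with the same $\xi_{v,t}$. By Assumption~\ref{a1}, $f_v$ is nondecreasing in both arguments on $[0,1]\times[0,P_v(\one)]$. Hence ordered initial states remain ordered.

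\subsection{Spatial hypergraphs}

\begin{definition}
A realization is \emph{spatial}, with dimension $D$, range $L$ and smoothness $\kappa$, if $V=\mathcal N\times(\Z/M\Z)^D$, so that $N=M^D$, and the following hold.
\begin{itemize}
\item[(S1)] The rates are translation invariant.
\item[(S2)] The neighbors of an agent lie within distance $L$ of it.
\item[(S3)] For all $v_1$, all $1\le l\le k$ and every coordinate unit vector $e$,
\[
\sum_{v_2,\dots,v_k}\big|b_{v_1\dots(v_l+e)\dots v_k}-b_{v_1\dots v_k}\big|\le\kappa/L .
\]
\end{itemize}
\end{definition}

The basic example is the \emph{uniform realization}. For each $(i_1,\dots,i_k)$, it gives equal rates to all tuples of distinct agents of these groups that are pairwise within distance $L$. For large $L$ and $M>4L$, it is undirected under Assumption~\ref{a2}, its influences are $O(L^{-D})$, and $\kappa$ can be taken independent of $L$.

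For a small $\zeta>0$, put $r=\lfloor\zeta L\rfloor$ and let $\hat u_{i,z}$ be the average of $u_{i,z'}$ over $|z'-z|\le r$. By (S3), for $u^2,\dots,u^k\in[0,1]^V$ the form
\begin{equation}\label{eq:form}
\sum_{v_2,\dots,v_k}b_{vv_2\dots v_k}u^2_{v_2}\cdots u^k_{v_k}
\end{equation}
changes by at most $D\kappa\zeta$ when $v$ is moved a distance at most $r$. The same bound holds when one $u^l$ is replaced by $\hat u^l$.

\subsection{Barriers}

The first lemma is where global minimality of $x^\star$ enters. Its constants do not depend on the realization.

\begin{lemma}\label{lem:barrier}
Under Assumptions~\ref{a1}--\ref{a3}, for every $\varepsilon>0$ there are $\sigma,\alpha\in(0,\varepsilon)$ with the following property. On every undirected realization, each $S\subseteq V$ can be assigned vectors $w^-\le x^\star\le w^+$ in $[0,1]^V$ such that:
\begin{itemize}
\item[a)] $w^-=0$ and $w^+=1$ on $S$, and $w^\pm_v=\big(g_v(P_v(w^\pm))\pm\sigma\big)_+$ for $v\notin S$;
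\item[b)] $w^+$ is nondecreasing and $w^-$ is nonincreasing in $S$;
\item[c)] $\sum_v(w^+_v-w^-_v)\le\varepsilon N$ whenever $|S|\le\alpha N$.
\end{itemize}
\end{lemma}
\noindent{\bf Proof} See Appendix~\ref{app:barrier}.
\medskip

Call $w\in[0,1]^V$ a \emph{lower barrier} with margin $\sigma$ if $w_v\le g_v(P_v(w))-\sigma$ whenever $w_v>0$. Call it an \emph{upper barrier} if $w_v\ge g_v(P_v(w))+\sigma$ whenever $w_v<1$.

\begin{lemma}\label{lem:drop}
Under Assumptions~\ref{a1}--\ref{a3}, for every $\varepsilon\in(0,1)$ and $D$ there are $\sigma>0$ and an integer $R\ge2$ with the following property. Every undirected spatial realization with $M\ge RL$ has a lower barrier $\lw\le x^\star$ and an upper barrier $\uw\ge x^\star$, with margin $\sigma$, such that
\[
\uw_{i,0}-\lw_{i,0}\le\varepsilon,\qquad \lw_{i,z}=0\ \text{ and }\ \uw_{i,z}=1\quad\text{for } |z|>RL,\quad i\in\mathcal N .
\]
\end{lemma}
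\noindent{\bf Proof} See Appendix~\ref{app:drop}.
\medskip

Given $\eta>0$, call the step of the chain at $(v,t)$ \emph{regular} if
\[
\big|\hat X_v(t+1)-f_v\big(\hat X_v(t),P_v(\hat X(t))\big)\big|\le\eta .
\]
Along regular steps, a barrier spreads in all directions.

\begin{lemma}\label{lem:slide}
Under Assumption~\ref{a1}, given $\sigma,D,\kappa$ there are $\eta>0$ and an integer $\tau\ge1$ such that the following hold for each sufficiently small $\zeta$, on every spatial realization, directed or not.
\begin{itemize}
\item[a)] Given the past, a step is irregular with probability at most $2e^{-cL}$, with $c$ independent of $L$.
\item[b)] Let $w$ be a lower barrier with margin $\sigma$. Suppose that, within distance $sL$ of $z$, we have $\hat X(t)\ge w$ and all steps at times $t,\dots,t+s-1$ are regular. Then
\[
\hat X_{i,z}(t+s)\ge w_{i,z-a}\qquad\text{for all } i \text{ and all } |a|\le r\lfloor s/\tau\rfloor .
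\]
The same holds for upper barriers, with both comparisons to $w$ reversed.
\end{itemize}
\end{lemma}
\noindent{\bf Proof} See Appendix~\ref{app:slide}.

\section{Analytical Results}

Theorem~\ref{th:robust} singles out $x^\star$ without any geometric assumption. Theorems~\ref{th:select} and~\ref{th:threshold} then describe the long-run behavior on spatial hypergraphs.

\subsection{The only robust equilibrium}

Let $\pi_i(t)=N^{-1}\sum_{v\in V_i}X_v(t)$ be the prevalence in group $i$.

\begin{definition}
An equilibrium $\bar x$ of \eqref{eq:mf} is \emph{robust} if for every $\varepsilon>0$ there are $\alpha,c,d_0>0$ with the following property. Take any $d\ge d_0$ and any undirected realization in which all influences are at most $1/d$ and every agent has at most $e^{cd}$ neighbors. Fix any set $S$ of at most $\alpha N$ agents, whose states are arbitrary at all times. Let the other agents start independently with $\Prob\{X_v(0)=1\}=\bar x_v$ and follow \eqref{eq:chain}. Then
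\[
\E|\pi_i(t)-\bar x_i|\le\varepsilon\qquad\text{for all } i\in\mathcal N \text{ and } t\le e^{cd}.
\]
\end{definition}

The set $S$ may consist of seeds, committed adopters or immunized agents.

\begin{theorem}\label{th:robust}
Under Assumptions~\ref{a1}--\ref{a3}, $x^\star$ is robust, and no other equilibrium is robust.
\end{theorem}

\begin{proof}
We first bound $\pi_i$ from above when $\bar x=x^\star$. Let $\varepsilon_1>0$ be small. Take $\sigma,\alpha_1$ from Lemma~\ref{lem:barrier} applied to $\varepsilon_1^2$, and put $\alpha=\alpha_1/2$. Choose $\eta\in(0,\varepsilon_1^2)$ with $2\eta\le\sigma\delta_i$ and $h(\delta_i+P_i(\one)+2\eta)\le1$ for all $i$. Put $c_1=2\eta^2/(K\max_iP_i(\one))$ and $c=c_1/20$.

\emph{Step 1: comparison with independent agents.}
For a fixed set $A\supseteq S$, let $w$ be the vector $w^+$ assigned to $A$, and put
\[
p_v=\eta\lceil P_v(w)/\eta\rceil+\eta .
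\]
Since $g_v'\le1/\delta_v$, we have $g_v(p_v)\le w_v$ for $v\notin A$. Let $Y_v\equiv1$ on $A$. For $v\notin A$, let $Y_v(0)=X_v(0)$, and let $Y_v(t+1)=1$ exactly when $\xi_{v,t}\le f_v(Y_v(t),p_v)$. The processes $Y_v$ are independent, and $\E Y_v(t)\le w_v$ by \eqref{eq:relax}.

Say that $v\notin A$ \emph{fails} if $P_v(Y(t))>p_v$ for some $t\le e^{cd}$. As $P_v$ is multi-affine, $\E P_v(Y(t))\le P_v(w)\le p_v-\eta$. The squares of the influences on $v$ sum to at most $KP_v(\one)/d$. The bounded differences inequality therefore gives, for large $d$,
\[
\Prob\{v\text{ fails}\}\le(e^{cd}+1)e^{-c_1d}\le e^{-c_1d/2}.
\]
If no agent outside $A$ fails, induction on $t$ gives $X(t)\le Y(t)$ for $t\le e^{cd}$.

\emph{Step 2: absorbing the failures.}
For large $N$ some agents will fail, so we enlarge $A$ adaptively. The \emph{data} of $v$ are the rates $p_u$ and the memberships in $A$, for $u=v$ and for its neighbors. Whether $v$ fails is determined by its data and by the variables $X_u(0),\xi_{u,t}$ of its neighbors outside $A$.

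Fix an ordering of $V$ and start with $A=S$. Repeatedly test the first agent outside $A$ that has not been tested with its current data. If it fails, add to $A$ that agent, its neighbors and their neighbors, and recompute $w$ and $p$.

Put $\Delta=e^{cd}+1$. By Lemma~\ref{lem:barrier}b), each $p_u$ only increases, and it takes at most $C$ values. The procedure therefore stops after at most $Q=\lceil C\Delta N\rceil$ tests, with $C$ independent of $d$. At that point no agent outside $A$ fails.

The positions of the first $k$ failures in the sequence of tests determine which agents failed, and for which sets $A$. These agents have disjoint neighborhoods. So, for prescribed positions, the $k$ failure events are independent. With $k=\lceil\alpha N/\Delta^2\rceil$ we obtain, for large $d$,
\[
\Prob\{\text{at least }k\text{ failures}\}\le\binom Qk e^{-c_1dk/2}\le\big(C\Delta^3e^{-c_1d/2}\big)^k\le\varepsilon_1 .
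\]
Outside this event the final set satisfies $|A|\le\alpha N+(k-1)\Delta^2\le\alpha_1N$.

\emph{Step 3: the prevalence.}
In this step $C_0$ denotes constants that depend only on \eqref{eq:mf}. Symmetry gives $m_v\partial_uP_v=m_u\partial_vP_u$, so the total influence exerted by any agent is at most $C_0$. When $|A|\le\alpha_1N$, Lemma~\ref{lem:barrier}c) yields
\[
\sum_v\big(p_v-P_v(x^\star)\big)\le C_0\varepsilon_1^2N,
\]
and all terms are nonnegative. Hence all but $C_0\varepsilon_1N$ agents lie outside $A$ and have $p_v\le P_v(x^\star)+\varepsilon_1$.

For these agents $X_v\le Y_v\le Z_v$ up to time $e^{cd}$. Here $Z_v$, $v\notin S$, starts from $X_v(0)$ and evolves like $Y_v$ with the fixed rate $P_v(x^\star)+\varepsilon_1$. The $Z_v$ do not depend on $A$, are independent, and have means at most $x^\star_v+\varepsilon_1/\delta_v$. Therefore
\[
\E(\pi_i(t)-x_i^\star)_+\le C_0\varepsilon_1+N^{-1/2}.
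\]
The influence bound gives $\max_iP_i(\one)\le nN/d$, so the last term is small for large $d$.

The bound from below is obtained in the same way. Use $w^-$, the rates $(\eta\lfloor P_v(w^-)/\eta\rfloor-\eta)_+$ and $Y\equiv0$ on $A$, let $v$ fail when $P_v(Y(t))<p_v$, and give $Z_v$ the rate $(P_v(x^\star)-\varepsilon_1)_+$. Taking $\varepsilon_1$ small proves that $x^\star$ is robust.

\emph{Step 4: the other equilibria.}
Let $\bar x\ne x^\star$, put $\varepsilon=\|\bar x-x^\star\|_\infty/4$, and let $\alpha,c,d_0$ be given. Take the constants of Lemmas~\ref{lem:drop} and~\ref{lem:slide} for the uniform realization with $D=1$ and $M=R'L$. Let $S$ consist of the agents in two disjoint intervals of radius $(R+1)L$. For a large fixed $R'$ we have $|S|\le\alpha N$.

Infect one interval and cure the other at time $0$, and let everyone follow \eqref{eq:chain} afterwards. Then $\hat X(0)$ lies above a translate of $\lw$ and below a translate of $\uw$. The time $t=\tau\lceil M/r\rceil$ stays bounded as $L\to\infty$, and all steps before it are regular with probability tending to one. On that event Lemma~\ref{lem:slide}b) gives $|\hat X_v(t)-x^\star_v|\le\varepsilon$ for all $v$. Thus $\|\pi(t)-x^\star\|_\infty\le\varepsilon$, and $\E|\pi_i(t)-\bar x_i|>\varepsilon$ for some $i$ when $L$ is large. The conditions on influences, neighbors and time hold with $d$ proportional to $L$. So $\bar x$ is not robust.
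\end{proof}

\begin{remark}
If $x^\star\ne\zero$, the horizon $e^{cd}$ is optimal up to the value of $c$. A realization may consist of components with $O(d)$ agents, and each of them dies out in expected time $e^{O(d)}$.
\end{remark}

\subsection{Selection and extinction time on spatial hypergraphs}

On a large spatial hypergraph no intervention is needed, because chance supplies the seeds used in Step 4. Let $X'$ denote the chain with $X'(0)=\one$.

\begin{theorem}\label{th:select}
Let Assumptions~\ref{a1}--\ref{a3} hold, and fix $D$, $\kappa$ and $\varepsilon>0$. There is $L_0$ such that, for all $L\ge L_0$ and $p>0$, there are $C,c>0$ with the following property. Take any undirected spatial realization of range $L$ with $N\ge C$. Let the $X_v(0)$ be independent, with $\Prob\{X_v(0)=1\}\ge p$. Then:
\begin{itemize}
\item[i)] with probability at least $1-1/N$, $X(t)=X'(t)$ for all $t\ge C\log N$;
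\item[ii)] $|\Prob\{X_v(t)=1\}-x^\star_v|\le\varepsilon$ for all $v$ and all $C\le t\le e^{cN}$.
\end{itemize}
\end{theorem}

The proof needs two further lemmas. The first says that discrepancies die out near $x^\star$.

\begin{lemma}\label{lem:contract}
Let Assumptions~\ref{a1}--\ref{a3} hold, fix $D,\kappa$, and let $\varepsilon,\zeta$ be small enough. There are $C$ and $\gamma<1$, independent of $L$, such that the following holds for any two chains $X\le X'$ on an undirected spatial realization. Given the past up to time $t$, the probability that both of these events occur is at most $CL^{2D}\gamma^L$:
\begin{itemize}
\item[a)] $\hat X$ and $\hat X'$ are within $\varepsilon$ of $x^\star$ at all sites within $5L^2$ of $z$, at times $t,\dots,t+L-1$;
\item[b)] $X(t+L)$ and $X'(t+L)$ differ at some site within $3L^2$ of $z$.
\end{itemize}
\end{lemma}
\noindent{\bf Proof} See Appendix~\ref{app:contract}.

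\begin{lemma}\label{lem:perc}
Let $J\ge3$. Let the points $(j,s)$ of $(\Z/J\Z)\times\Z_{\ge0}$ be closed independently with probability $\theta\le10^{-5}$, and open otherwise. Suppose that a random set of wet points contains $(j,s+1)$ and $(j+1,s+1)$ whenever $(j,s)$ is wet and open. Call a point bad unless it is wet and open.
\begin{itemize}
\item[a)] Suppose level $0$ is entirely wet. Then $(j,s)$ is bad with probability at most $54\theta+(s+1)2^{-J}$. All of level $s$ is bad with probability at most $(s+1)2^{-J}$.
\item[b)] There is a set of \emph{blocked} points, determined by the closed points, with two properties. Any $k$ points at distinct levels below $J$ are all blocked with probability at most $(108\sqrt\theta)^k$. If the wet points of level $0$ contain a Bernoulli set of density $q$ that is independent of the closed points, then for $s<J$ the point $(j,s)$ is bad but not blocked with probability at most $(1-q)^{s/2}$.
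\end{itemize}
\end{lemma}
\noindent{\bf Proof} See Appendix~\ref{app:perc}.
\medskip

We also use the domination theorem of Liggett, Schonmann and Stacey \cite{lss}. For every $\Delta$ and $\theta>0$ there is $\theta'>0$ with the following property: events of probability at most $\theta'$ that have a dependency graph of degree at most $\Delta$ are stochastically dominated by independent events of probability $\theta$.

\begin{proof}[Proof of Theorem~\ref{th:select}]
We may assume that $\varepsilon$ is small, and it suffices to prove ii) with $3\varepsilon$. Take $\sigma,R,\lw,\uw$ from Lemma~\ref{lem:drop}, and then $\eta,\tau,\zeta$ from Lemmas~\ref{lem:slide} and~\ref{lem:contract}.

\emph{Step 1: blocks.}
Cut the torus into a grid of boxes with sides between $L^2$ and $2L^2$. List them lexicographically as $Q_j$, $j\in\Z/J\Z$. Consecutive boxes touch on the torus, and $J\ge N/(2L^2)^D$. Let $z_j$ be a central site of $Q_j$, and put
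\[
T=\tau\lceil5L^2/r\rceil+L=O(L),\qquad t_s=t_0+sT,\quad t_0\in\{0,1\}.
\]
Call $(j,s)$ \emph{lower wet} if $\hat X(t_s)\ge\lw(\cdot-z_j)$, and \emph{upper wet} if $\hat X'(t_s)\le\uw(\cdot-z_j)$. Call it \emph{closed} if one of the following happens:
\begin{itemize}
\item one of the two chains makes an irregular step within distance $5L^2+TL$ of $z_j$, at a time in $[t_s,t_{s+1})$;
\item both events of Lemma~\ref{lem:contract} occur with $z=z_j$ and $t=t_{s+1}-L$.
\end{itemize}
If $(j,s)$ is open and lower wet, Lemma~\ref{lem:slide}b) gives
\[
\hat X_{i,z}(t)\ge\lw_{i,z-z_j-a}\qquad\text{for } |z-z_j|\le5L^2,\quad |a|\le5L^2,\quad t_{s+1}-L\le t\le t_{s+1}.
\]
The corresponding upper bound holds for $\hat X'$ if $(j,s)$ is open and upper wet. The choices $a=0$, $a=z_{j+1}-z_j$ and $a=z-z_j$ give, for large $L$:
\begin{itemize}
\item[(A)] each kind of wetness passes from an open point $(j,s)$ to $(j,s+1)$ and $(j+1,s+1)$;
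\item[(B)] if $(j,s)$ is open and wet in both senses, then $X(t_{s+1})=X'(t_{s+1})$ on $Q_j$.
\end{itemize}
Given the past up to $t_s$, the point $(j,s)$ is closed with a probability that tends to zero uniformly as $L\to\infty$. The event depends only on variables $\xi_{v,t}$ within distance $O(L^2)$ of $z_j$. The events at level $s$ therefore have a conditional dependency graph whose degree is bounded independently of $L$.

Apply the domination theorem successively at each level. On a larger probability space, we may enlarge the closed set so that points are closed independently with probability $\theta$, and independently of the history up to $t_0$. Here $\theta\to0$ as $L\to\infty$, and (A), (B) remain true.

\emph{Step 2: merging.}
Take $t_0=1$, and consider the agents within distance $RL+r$ of $z_j$. If they all satisfy $X_v(0)=1$ and $\xi_{v,0}\le1-h\delta_v$, then $(j,0)$ is lower wet. If they all satisfy $\xi_{v,0}>1-h\delta_v$, then it is upper wet. These sets of agents are disjoint for different $j$. So Lemma~\ref{lem:perc}b) applies to each kind of wetness, with some $q=q(L,p)>0$.

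Suppose that the chains differ in $Q_j$ at time $t_s$, where $1\le s\le J$. A discrepancy travels a distance at most $L$ per step. Hence there are indices $j_s=j,j_{s-1},\dots,j_1$ such that the chains differ in $Q_{j_k}$ at time $t_k$, and consecutive boxes are within distance $TL$. There are at most $\Lambda^s$ such sequences, with $\Lambda$ independent of $L$. Together they visit $O(s^D)$ boxes.

By (B), every point $(j_{k+1},k)$ is bad for one of the two kinds of wetness. Consider those with $\lfloor s/2\rfloor\le k<s$. Either all of them are blocked, or one of them is bad but not blocked. Thus
\[
\Prob\{X(t_s)\ne X'(t_s)\text{ in }Q_j\}\le\Lambda^s(108\sqrt\theta)^{s/2}+Cs^{D+1}(1-q)^{(s-1)/4}\le Ce^{-cs},
\]
once $L$ is so large that $108\sqrt\theta\,\Lambda^2\le1/2$. Take $s=\lceil C\log N\rceil$, which is at most $J$ for large $N$, and sum over $j$. Chains that agree stay equal, so i) follows.

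The same estimate and the finite speed of discrepancies, together with i), show that $\Prob\{X_v(t)\ne X'_v(t)\}\le\varepsilon$ for all $t\ge C$.

\emph{Step 3: infection probabilities.}
By translation invariance, $\varrho_i(t)=\Prob\{X'_{i,z}(t)=1\}$ equals $\E\hat X'_{i,z_j}(t)$. By monotonicity it is nonincreasing in $t$. Lemma~\ref{lem:perc}b) for upper wetness gives
\[
\varrho_i(t_s)\le x^\star_i+\varepsilon+108\sqrt\theta+(1-q)^{s/2},\qquad s<J.
\]
Now repeat Step 1 with $X=X'$ and $t_0=0$. Level $0$ is then entirely lower wet, and Lemma~\ref{lem:perc}a) gives
\[
\varrho_i(sT)\ge x^\star_i-\varepsilon-54\theta-(s+1)2^{-J},\qquad s\ge0 .
\]
Since $J\ge N/(2L^2)^D$, we get $|\varrho_i(t)-x_i^\star|\le2\varepsilon$ for $C\le t\le e^{cN}$. With Step 2 this proves ii).
\end{proof}

The next theorem needs no genericity assumption.

\begin{theorem}\label{th:threshold}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let $\mathcal R\ne1$, and fix $D,\kappa$. There is $L_0$ such that, for all $L\ge L_0$ and $p>0$, there are $C,c>0$ for which the following holds on every undirected spatial realization of range $L$ with $N\ge C$.
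\begin{itemize}
\item[i)] If $\mathcal R<1$, then from any initial state the infection is extinct by time $C\log N$, with probability at least $1-1/N$.
\item[ii)] If $\mathcal R>1$ and the agents are initially infected independently with probabilities at least $p$, then the infection survives until time $e^{cN}$, with probability at least $1-2/N$.
\end{itemize}
\end{theorem}

\begin{proof}
i) By Proposition~\ref{prop}, Assumption~\ref{a3} holds with $x^\star=\zero$. Hence $\lw=\zero$, and every point is lower wet even for the chain $X\equiv\zero$. Steps 1 and 2 above show that $X'$ merges with this chain by time $C\log N$, with probability at least $1-1/N$. Every other chain lies below $X'$.

ii) Increasing the curing rates lowers the chain \eqref{eq:chain}. By Proposition~\ref{prop}iv), a small increase achieves Assumption~\ref{a3} while preserving Assumption~\ref{a1} and $\mathcal R>1$. Then $x^\star\ne\zero$. Take $\varepsilon<\max_ix_i^\star$, so that $\lw\ne\zero$, and use Step 1 with $X=X'$ and $t_0=0$. If $X'(sT)=\zero$, no point of level $s$ is lower wet. By Lemma~\ref{lem:perc}a), this has probability at most $(s+1)2^{-J}$. That is at most $1/N$ for $s=\lceil e^{cN}\rceil$, if $c$ is small and $N$ is large. Theorem~\ref{th:select}i) transfers the conclusion to $X$.
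\end{proof}

\begin{remark}
The range $L_0$ does not depend on the initial density $p$. So the initial state may lie deep inside the mean-field domain of attraction of another stable equilibrium, and $x^\star$ is still selected. This does not conflict with mean-field accuracy on bounded time intervals, because the constant $C$ depends on $L$ and $p$.
\end{remark}

\section{Extension to directed hyperedges}

Symmetry of the contacts cannot be dropped from Theorem~\ref{th:select}, even when the mean-field equation stays the same. The mechanism is Toom's \cite{toom}, and it is known for nearest-neighbor models with two parents \cite{chen}. We work on $\Z^2$, where spatial realizations are defined in the same way.

\begin{theorem}\label{th:directed}
Let $n=1$ and $P(x)=\beta x^2$, with Assumption~\ref{a1} and $\mathcal R>1$. For every $\varepsilon>0$ there are $p,\kappa>0$ and, for every large $L$, a directed spatial realization on $\Z^2$ with the following property. If $X(0)$ is Bernoulli with density $p$ and $X'(0)=\one$, then for all $v$ and $t$,
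\[
\Prob\{X_v(t)=1\}\le\varepsilon,\qquad\Prob\{X'_v(t)=1\}\ge x^\star-\varepsilon .
\]
\end{theorem}

\begin{proof}
Here $x^\star$ is the larger root of $\beta x(1-x)=\delta$. It is a simple root, so Assumption~\ref{a3} holds. Let $b^0$ be the uniform realization in dimension one, and let $\mu$ be the uniform law on the integers in $[L/4,L/2]$. Writing $z=(z_1,z_2)$, set
\[
b_{zz'z''}=b^0_{z_2z_2'z_2''}\,\mu(z_1-z_1')\,\mu(z_1''-z_1).
\]
This is a spatial realization with $\kappa$ independent of $L$. An infection needs one infected agent on the left and one on the right.

Take the lower barrier of Lemma~\ref{lem:drop} for $b^0$ and $\varepsilon/2$. Viewed as a function of $z_2$, it is a lower barrier $\lw$ for $b$, supported in a horizontal strip.

Next put $\uw_z=e^{-Ay(z)}$, where $y(z)=(2-|z_1|/L)_+$. Suppose $|z_1|<2L$ and $b_{zz'z''}>0$. If $|z_1|\ge L/2$, one of $y(z'),y(z'')$ is at least $y(z)+1/4$. Otherwise $y(z')+y(z'')\ge5/2$. In both cases $P_z(\uw)\le\beta e^{-A/4}\uw_z$. For large $A$, therefore, $\uw$ is an upper barrier with margin $e^{-2A}/2$, and $\uw_0\le\varepsilon/2$. Put $p=e^{-2A}/2$.

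Apply Lemma~\ref{lem:slide} with the smaller of the two margins. Let $\ell=RL$ and $T=\tau\lceil2R/\zeta\rceil$, so that $rT/\tau\ge\ell$ for large $L$. For $j\in\Z^2$, call $(j,s)$ wet if $\hat X'(sT)\ge\lw(\cdot-\ell j)$ within distance $\ell$ of $\ell j$. Call it open if all steps within distance $\ell+TL$ of $\ell j$ are regular during $[sT,(s+1)T)$. Put $A_\pm=\{(k,\pm1):|k|\le T+1\}$. By Lemma~\ref{lem:slide}b), $(j,s+1)$ is wet if $(j,s)$ is open and one of the sets $j+A_\pm$ is entirely wet at level $s$.

Toom's stability theorem \cite{toom} applies to every rule of this form in which the finite sets $A_\pm$ have disjoint convex hulls. It states that if the initial level is wet and points are closed independently with probability $\theta$, then $\sup_{j,s}\Prob\{(j,s)\text{ is not wet}\}\to0$ as $\theta\to0$. By Lemma~\ref{lem:slide}a) and the domination theorem, we can take $\theta\to0$ as $L\to\infty$. Translation invariance gives the bound for $X'$ at the times $sT$. Lemma~\ref{lem:slide}b) with $a=0$ covers the times between.

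For $X$, use $\uw$ and replace rows by columns. By Hoeffding's inequality, each initial point is wet with probability tending to one, and these events have a dependency graph of bounded degree. The exceptions can be treated as closed points of an extra initial level.
\end{proof}

By finite speed of propagation, the same bounds hold on a torus of side $M$ for $t\le M/(3L)$. Both conclusions of Theorem~\ref{th:select} therefore fail there.

\section{Numerical example}

Take one group with $P(x)=\beta x^2$, let Assumption~\ref{a1} hold, and put $\lambda=\beta/\delta$. The spectral reproduction number $\rho(\mathcal D^{-1}\mathcal B)$ is zero for every $\lambda$. Equation \eqref{eq:mf} is bistable for all $\lambda>4$, and every $x(0)<1/\lambda$ is attracted to the healthy state; compare \cite[Proposition 2 and Theorem 1]{liang}. On the other hand, \eqref{eq:R} gives
\[
\mathcal R=\lambda/\lambda_*,\qquad\lambda_*=\min_{0<a<1}\frac{3\phi(a)}{a^3}\approx4.367,
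\]
with the minimum at $a\approx0.645$. Theorems~\ref{th:select} and~\ref{th:threshold} give the following comparison on undirected spatial realizations of large range.

\begin{center}
\begin{tabular}{c|c|c}
\hline\hline
 & Mean-field model & Markov chain\\ \hline
$\lambda<4$ & healthy state attracts & extinct in time $O(\log N)$\\
$4<\lambda<\lambda_*$ & bistable & extinct in time $O(\log N)$\\
$\lambda>\lambda_*$ & bistable & endemic from every positive density\\
\hline\hline
\end{tabular}
\end{center}

The selected prevalence $x^\star$ jumps from $0$ to about $0.645$ at $\lambda_*$. In the limit of large range, the transition is thus abrupt but has no hysteresis.

\section{Conclusions}

For monotone SIS contagion with undirected hyperedges and generic curing rates, the global minimizer of the potential \eqref{eq:R} is the only robust equilibrium. On smooth lattice hypergraphs of large range, the Markov chain selects it from every independent initial condition of positive density, and $\mathcal R=1$ is the extinction threshold. Directed hyperedges can preserve bistability. We have not treated the continuous-time chain, short ranges, or the case $\mathcal R=1$.

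\section{Appendix}

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

i) $U$ is continuous and tends to infinity as $\max_ix_i\to1$, so it attains its minimum. At a minimizer, $\partial_iU=0$ if $x_i>0$. If $x_i=0$, then $0\le\partial_iU=-m_iP_i(x)$, and again $\partial_iU=0$.

ii) By symmetry and the Perron--Frobenius theorem,
\[
\rho(\mathcal D^{-1}\mathcal B)=\max_{x\ge\zero,\ x\ne\zero}\frac{\sum_{i,j}m_i\beta_{ij}x_ix_j}{\sum_im_i\delta_ix_i^2}.
\]
The inequality follows by scaling $x$ to zero, since $\phi(a)\sim a^2/2$. Equality in the pairwise case follows from $\phi(a)\ge a^2/2$ on $[0,1)$.

iii) If $\mathcal R<1$, then $U\ge(1-\mathcal R)\Psi>0$ away from $\zero$. Moreover $\nabla^2U(\zero)=\mathsf{diag}(m_i)(\mathcal D-\mathcal B)$ is positive definite by ii). If $\mathcal R>1$, then $U$ takes negative values.

iv) The function $\delta\mapsto\min U$ is concave, and each minimizer $x$ gives the supergradient $(m_i\phi(x_i))_i$. Since $\phi$ is injective on $[0,1)$, the minimizer is unique wherever this function is differentiable, hence almost everywhere.

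The Hessian $H$ at a minimizer has nonpositive off-diagonal entries. Writing $|y|$ here for the vector of absolute values, we get $y^\top Hy\ge|y|^\top H|y|\ge0$. It remains to show that $H$ is nonsingular for almost every $\delta$.

Let $x$ be an equilibrium with support $I$. For $i\notin I$ we have $P_i(x)=0$, so $P_i$ vanishes on all vectors supported in $I$. Hence $H$ is block diagonal with respect to $I$ and its complement. For $i\in I$,
\[
\partial_iU=\frac{m_ix_i}{1-x_i}\big(\delta_i-\chi_i(x_I)\big),\qquad\chi_i(x_I)=\frac{(1-x_i)P_i(x)}{x_i}.
\]
By Sard's theorem, almost every $\delta_I$ is a regular value of $\chi$. For such $\delta_I$ there are at most countably many solutions $x_I$, and the $I$-block is nonsingular at each. For each solution, the determinant of the other block is a nonzero polynomial in the remaining $\delta_i$. Fubini's theorem completes the proof. \hfill$\square$

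\subsection{Proof of Lemma~\ref{lem:barrier}}\label{app:barrier}

Let $s=\pm\sigma$, with $\sigma$ small. Start from $w^0=x^\star$ off $S$. On $S$, fix the value $1$ if $s>0$ and $0$ if $s<0$. Iterate
\[
w^{k+1}_v=\big(g_v(P_v(w^k))+s\big)_+,\qquad v\notin S .
\]
Since $x^\star$ is an equilibrium, the sequence increases if $s>0$ and decreases if $s<0$. Off $S$ its values stay in a fixed compact subset of $[0,1)$. The limits $w^\pm$ satisfy $w^-\le x^\star\le w^+$, a) and b).

\emph{The energy decreases.} Define
\[
\mathcal U(w)=\sum_vm_v\delta_v\phi(w_v-s)-\Phi_V(w),\qquad
\Phi_V(w)=\sum_k\frac1k\sum_{v_1,\dots,v_k}m_{v_1}b_{v_1\dots v_k}w_{v_1}\cdots w_{v_k}.
\]
By symmetry, $\partial_v\Phi_V=m_vP_v$. All second derivatives of $\Phi_V$ are nonnegative, and the entries of $w^{k+1}-w^k$ have a common sign. Hence
\[
\Phi_V(w^{k+1})\ge\Phi_V(w^k)+\sum_vm_vP_v(w^k)(w_v^{k+1}-w^k_v).
\]
For $v\notin S$, the number $w_v^{k+1}$ minimizes the convex function $a\mapsto\delta_v\phi(a-s)-P_v(w^k)a$ over $0\le a<1+s$. It follows that $\mathcal U(w^{k+1})\le\mathcal U(w^k)$. The limit $w$ therefore satisfies
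\begin{equation}\label{eq:energy}
\mathcal U(w)\le\mathcal U(w^0)\le NU(x^\star)+C\sigma N+C_\sigma|S| ,
\end{equation}
where $C$ depends only on \eqref{eq:mf}, and $C_\sigma$ also on $\sigma$.

\emph{Rearrangement.} For $1\le l\le N$, let $y^l_i$ be the $l$-th largest value of $w$ on $V_i$. Fix groups with $\beta_{i_1\dots i_k}>0$. Then $\nu=b_{v_1\dots v_k}/(N\beta_{i_1\dots i_k})$ is a probability measure on $V_{i_1}\times\dots\times V_{i_k}$. Its first marginal is uniform by definition, and the others are uniform by symmetry. Hence
\begin{align*}
\int w_{v_1}\cdots w_{v_k}\,d\nu&=\int_{[0,1]^k}\nu\{w_{v_j}>a_j\text{ for all }j\}\,da\\
&\le\int_{[0,1]^k}\min_j\frac{|\{v\in V_{i_j}:w_v>a_j\}|}{N}\,da=\frac1N\sum_ly^l_{i_1}\cdots y^l_{i_k}.
\end{align*}
Summing gives $\Phi_V(w)\le\sum_l\Phi(y^l)$. The first sum in $\mathcal U$ is unchanged by sorting.

Let $I$ be the set of ranks that contain no agent of $S$. It omits at most $|S|$ ranks, and each omitted rank contributes at least $-\Phi(\one)$. By \eqref{eq:energy},
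\[
\sum_{l\in I}\big(U(y^l)-U(x^\star)\big)\le C\sigma N+C_\sigma|S| .
\]
All terms are nonnegative. By uniqueness of the minimizer, there is $\omega>0$ such that $U(y)-U(x^\star)\ge\omega$ whenever $\|y-x^\star\|_1\ge\varepsilon/4$. Thus
\[
\sum_v|w_v-x^\star_v|=\sum_l\|y^l-x^\star\|_1\le\frac{\varepsilon N}4+n|S|+\frac n\omega\big(C\sigma N+C_\sigma|S|\big).
\]
Choose first $\sigma$ and then $\alpha$ so that this is at most $\varepsilon N/2$ for both signs of $s$. This proves c). \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:drop}}\label{app:drop}

Take $\sigma,\alpha$ from Lemma~\ref{lem:barrier}, and an even integer $R\ge2nD/\alpha$. Split each coordinate circle into arcs with lengths between $RL/2$ and $RL$. Let $S$ contain the agents having some coordinate among the first $L$ points of an arc. Then $|S|\le2nDN/R\le\alpha N$. The remaining sites form boxes of diameter less than $RL$, at distance more than $L$ from each other.

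By Lemma~\ref{lem:barrier}c), some site $z$ has $\sum_i(w^+_{i,z}-w^-_{i,z})\le\varepsilon<1$. This site lies in one of the boxes. Keep $w^-$ and $w^+$ on that box, and replace them elsewhere by $0$ and $1$, respectively. By (S2), this does not change $P_v(w^\pm)$ for $v$ in the box, so the new vectors are barriers. Finally, translate $z$ to the origin. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:slide}}\label{app:slide}

Put $\omega=h\min_i\delta_i$ and $\eta=\omega\sigma/4$. Choose $\tau$ with $(1-\omega)^\tau\le\sigma/4$.

a) Given the past, $\hat X_v(t+1)$ is an average of $(2r+1)^D\ge\zeta L$ independent Bernoulli variables. For each agent $v'$ in this average, the bounds on \eqref{eq:form} give $P_{v'}(X(t))=P_v(\hat X(t))+O(\zeta)$. Since $f_v$ is affine in its first argument, the conditional mean is $f_v(\hat X_v(t),P_v(\hat X(t)))+O(\zeta)$. Take $\zeta$ so small that the error is at most $\eta/2$, and apply Hoeffding's inequality.

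b) At time $t+s'$ the argument uses only sites within distance $(s-s')L$ of $z$. We may therefore argue as if the hypotheses held everywhere. Put $q_v=g_v(P_v(w))$. As long as $\hat X(t')\ge w$, regularity and \eqref{eq:relax} give
\begin{equation}\label{eq:gap}
\big(q_v-\hat X_v(t'+1)\big)_+\le(1-\omega)\big(q_v-\hat X_v(t')\big)_++\eta .
\end{equation}
If $w_v>0$, then $q_v-w_v\ge\sigma$, and the right side is at most $q_v-w_v$. So $\hat X\ge w$ persists.

Iterating \eqref{eq:gap} gives $\hat X_v(t+\tau)\ge q_v-\sigma/2$ for every $v$. For small $\zeta$ and $|a|\le r$, the bounds on \eqref{eq:form} give $q_v\ge q_{v-a}-\sigma/2$. Hence $\hat X_v(t+\tau)\ge w_{v-a}$ whenever $w_{v-a}>0$, and this is trivial otherwise. Translates of $w$ are barriers, so the argument can be repeated every $\tau$ steps. For upper barriers, use $(\hat X_v-q_v)_+$ in \eqref{eq:gap}. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:contract}}\label{app:contract}

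The matrix $H=\nabla^2U(x^\star)$ is positive definite with nonpositive off-diagonal entries. Its inverse is therefore nonnegative, and $y=H^{-1}\one$ has positive entries. Put $a_i=y_i/(1-x_i^\star)$. Since $\delta_j+P_j(x^\star)=\delta_j/(1-x^\star_j)$,
\begin{equation}\label{eq:jac}
\big(1-h\delta_j-hP_j(x^\star)\big)a_j+h\sum_i\partial_iP_j(x^\star)(1-x_i^\star)a_i=a_j-\frac{h(Hy)_j}{m_j}=a_j-\frac h{m_j}.
\end{equation}
Write $G=X'-X\ge\zero$. Given the present state, the mean of $G_v$ one step later is
\[
\big(1-h\delta_v-hP_v(X)\big)G_v+h(1-X'_v)\big(P_v(X')-P_v(X)\big).
\]
Moreover, $P_v(X')-P_v(X)\le\sum_u\partial_uP_v(X')G_u$.

For $0\le s\le L$, let $W_s$ be the sum of $m_va_vG_v(t+s)$ over the agents within distance $4L^2-sL$ of $z$. Using $m_v\partial_uP_v=m_u\partial_vP_u$ and (S2), the conditional mean of $W_{s+1}$ is at most
\[
\sum_um_uG_u\Big[\big(1-h\delta_u-hP_u(X)\big)a_u+h\sum_v\partial_vP_u(X')(1-X_v')a_v\Big].
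\]
Here $u$ ranges over the agents counted in $W_s$, and all states are taken at time $t+s$.

The bracket is built from forms of type \eqref{eq:form}. Replacing $X,X'$ by $\hat X,\hat X'$ changes it by $O(\zeta)$. If the closeness in a) holds at time $t+s$, the bracket is thus within $O(\varepsilon+\zeta)$ of \eqref{eq:jac}. For small $\varepsilon$ and $\zeta$, it is at most $\gamma a_u$ with a fixed $\gamma<1$.

By successive conditioning, the expectation of $W_L$ on the event a) is at most $\gamma^LW_0\le CL^{2D}\gamma^L$. On the event b) we have $W_L\ge\min_im_ia_i$. Markov's inequality completes the proof. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:perc}}\label{app:perc}

Consider walks with three kinds of steps:
\[
\text{right: }(j-1,s)\to(j,s),\qquad\text{down: }(j,s)\to(j-1,s-1),\qquad\text{up: }(j,s-1)\to(j,s).
\]
A right step \emph{crosses} its endpoint. The \emph{excess} of a walk is its number of right steps minus its number of down steps.

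Define a walk $\Gamma(j,s)$ from $(j-1,s)$ to $(j,s)$ recursively. If $(j,s)$ is closed or $s=0$, it is a single right step. Otherwise it consists of a down step, $\Gamma(j-1,s-1)$, $\Gamma(j,s-1)$ and an up step.

This walk depends only on the closed points, has excess $1$, and stays in the levels $0,\dots,s$. Every point it crosses is closed or at level $0$. If $(j,s)$ is bad and open with $s\ge1$, then $(j-1,s-1)$ and $(j,s-1)$ are bad. By induction, if $(j,s)$ is bad, so is every point crossed by $\Gamma(j,s)$.

a) Bad points at level $0$ are now closed. So the walk of a bad point crosses only closed points. Decompose it, on the cylinder, into a simple path from $(j-1,s)$ to $(j,s)$ and simple cycles. Some piece has positive excess. If all of level $s$ is bad, concatenating its walks gives a closed walk of excess $J$, and hence a simple cycle of positive excess.

Each piece has equally many up and down steps. A piece with positive excess and $k$ right steps thus has fewer than $3k$ steps, and it crosses $k$ distinct points. There are at most $27^k$ such pieces from a given starting point. The path therefore occurs with probability at most $\sum_{k\ge1}(27\theta)^k\le54\theta$. The excess of a cycle is a multiple of $J$, so such a cycle occurs with probability at most
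\[
J(s+1)\sum_{k\ge J}(27\theta)^k\le(s+1)2^{-J}.
\]

b) Call $(j,s)$ \emph{blocked with depth $k\ge0$} if some walk from $(j-1,s)$ to $(j,s)$ has the following properties. It stays at levels at most $s$, it has $k$ down, $k$ up and $k+1$ right steps, and it crosses $k+1$ distinct points, at least half of them closed. This event depends only on the levels $s-k,\dots,s$. Its probability is at most
\[
3^{3k+1}2^{k+1}\theta^{(k+1)/2}\le(54\sqrt\theta)^{k+1}.
\]
Call a point blocked if it is blocked with some depth.

Suppose that $k$ given points at distinct levels are blocked. Take the highest, with a depth $k_1$, and discard the given points in its $k_1+1$ levels. Repeat with the remaining points. This produces depths with $\sum_l(k_l+1)\ge k$. For prescribed depths, the corresponding events involve disjoint levels and are independent. An integer $k'$ has $2^{k'-1}$ compositions, so the probability is at most
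\[
\sum_{k'\ge k}2^{k'-1}(54\sqrt\theta)^{k'}\le(108\sqrt\theta)^k .
\]

Finally, let $s<J$ and suppose that $(j,s)$ is not blocked. Lift $\Gamma(j,s)$ to $\Z\times\Z_{\ge0}$ and erase its loops. The result has $k$ down steps and $k+1$ right steps for some $k$. The crossed points lie in the columns $j-s,\dots,j$, so they are also distinct on the cylinder. More than half of them are open, and those lie at level $0$. In particular $k\ge s$.

We have found more than $s/2$ open points of level $0$, determined by the closed set. If $(j,s)$ is bad, none of them is wet. By independence, this has probability at most $(1-q)^{s/2}$. \hfill$\square$

\end{document}
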